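\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\de{{\rm d}}
\def\R{\mathbb{R}}
\def\sgn{{\rm sgn}}
\def\pto{\stackrel{p}{\to}}
\def\dto{\stackrel{d}{\to}}

\title{Sharp sampling thresholds for LASSO-type estimation of diffusion processes with shared parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The adaptive LASSO for an ergodic diffusion, observed $n$ times with step $\Delta_n$, penalizes a quadratic approximation of the quasi-likelihood. It has the oracle property when drift and volatility have separate parameters and $n\Delta_n^2\to0$. We study models in which the volatility identifies only some combinations of the penalized parameters, under the standard limit theory for the unpenalized estimator and its Hessian. Suppose that these combinations are linear and not equivalent to a subset of the coordinates. Then, for the usual weights, a deterministic tuning with the oracle property throughout a neighbourhood of the origin exists if and only if $n\Delta_n^2\to\infty$. We find the corresponding threshold for all power weights and Bridge penalties, and we show that rescaling one block of the Hessian repairs the adaptive LASSO. Suppose instead that the combinations are nonlinear, identify the true submodel and satisfy a signed curvature condition, as happens in an Ornstein--Uhlenbeck model. Then no shrinkage penalty added to the quadratic approximation gives the oracle property unless $n\Delta_n^2\to\infty$, and for $n\Delta_n^2\to0$ the best rate is $n\Delta_n$ instead of $\sqrt n$. For almost every member of a polynomial family of parametrizations, this bound holds for any method that knows the parametrization only through the unpenalized estimator and its Hessian.
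\end{abstract}

\section{Introduction}

The adaptive LASSO (Zou, 2006) has the oracle property of Fan and Li (2001): it finds the zero coefficients, and it estimates the others as well as if the zeros were known. Wang and Leng (2007) observed that the likelihood may be replaced by its quadratic approximation at an unpenalized pilot estimator. The method then needs nothing from the model except the pilot and a Hessian matrix.

De Gregorio and Iacus (2010) brought this approach to ergodic diffusions sampled with step $\Delta_n$, where $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. In their model each parameter belongs either to the drift, with rate $\sqrt{n\Delta_n}$, or to the volatility, with rate $\sqrt n$. Later work treats Bridge penalties (Suzuki and Yoshida, 2020; De Gregorio and Iafrate, 2021), the Elastic-Net (De Gregorio {\it et al.}, 2024) and the penalized quasi-likelihood itself (Masuda and Shimizu, 2017; Kinoshita and Yoshida, 2019). In all these papers the matrix of rates is diagonal in the penalized coordinates.

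Many diffusions are not written in this way. In a birth and death model the drift contains the difference of two rates and the squared volatility contains their sum. In a Pearson diffusion the speed of mean reversion multiplies the squared volatility. A change of coordinates separates the parameters again, and for unpenalized estimation nothing more needs to be said. It does not help with selection, because sparsity refers to the original coordinates.

In this paper we determine how far the oracle theory extends to such models. Under the standard limit theory for the pilot and its Hessian, the answer depends on the level sets of the volatility in the parameter space.
\begin{itemize}
\item If the level sets are parallel affine spaces, oblique to the axes, the estimator of De Gregorio and Iacus with the usual weights can be tuned deterministically to have the oracle property near the origin exactly when $n\Delta_n^2\to\infty$. This is the reverse of their sampling condition (Theorem \ref{th1}). At suitable parameter values a data-driven choice of the common tuning constant does not help, and for $n^2\Delta_n^3\to0$ the true sign pattern is absent from the whole path (Theorem \ref{th2}). A rescaled Hessian repairs the method (Theorem \ref{th3}).
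\item If the level sets are curved, in the sense of condition $\mathcal C_3$ below, the quadratic approximation itself fails. No shrinkage penalty gives the oracle property unless $n\Delta_n^2\to\infty$ (Theorem \ref{th4}). On a polynomial family of parametrizations, no method based on the Taylor polynomial of order $k$ at the pilot has a better rate than $(n\Delta_n)^{k/2}$, except on a null set of the family (Theorem \ref{th5}).
\end{itemize}
These bounds concern methods built on an approximation at the pilot. They do not apply to a refit of the original contrast on the selected model. De Gregorio and Iacus also suggest that their proofs extend to general regular experiments. Since a linear change of parameter preserves regularity, Theorem \ref{th1} shows that such an extension must restrict the matrix of rates.

The closest earlier work is Lee {\it et al.} (2022). In a predictive regression with rates $\sqrt n$ and $n$, they show that the adaptive LASSO can retain inactive cointegrated regressors, and they remove these by a second round. The mechanism behind Theorems \ref{th1} and \ref{th2}, a slow pilot that gives too small a weight against a fast score, is theirs. What we add in the linear case is the necessary and sufficient condition over all deterministic tunings, the exact order of the best error on the path, and a repair by a single convex program. That linearization calls for the slow rate to exceed the square root of the fast one is familiar from minimum distance estimation (Antoine and Renault, 2012), and the effect of curvature on quadratic approximations goes back at least to Bates and Watts (1980). We know of no earlier lower bound of this kind over all penalties.

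Section \ref{sec1} introduces the model and the assumptions. Section \ref{sec2} states the results and Section \ref{sec3} applies them to two examples. Section \ref{sec4} contains the proofs. A summary table is at the end.

\section{The LASSO problem with shared parameters}\label{sec1}

Let $X$ be an ergodic solution of
\begin{equation}\label{eq:sde}
\de X_t=b(\theta,X_t)\de t+\sigma(\beta(\theta),X_t)\de W_t,
\end{equation}
where $\theta$ lies in an open set $\Theta\subset\R^m$, $\beta(\theta)\in\R^q$, $m=p+q$ and $p,q\ge1$. We complete $\beta$ by a map $\alpha:\Theta\to\R^p$ such that $\Phi=(\alpha,\beta)$ is a $C^2$ diffeomorphism onto its image, and we call $\psi=\Phi(\theta)$ the separated coordinates. The data are ${\bf X}_n=\{X_{i\Delta_n}\}_{0\le i\le n}$. Throughout,
$$\Delta_n\to0,\qquad T=n\Delta_n\to\infty,\qquad \rho_n=\frac{\sqrt n}{T}=\frac1{\sqrt{n\Delta_n^2}}.$$
For the true value $\theta_0$ and $\varphi(n)={\rm diag}(T^{-1}{\bf I}_p,n^{-1}{\bf I}_q)$, the standardized error of a point $\theta$ is
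$$w_n(\theta)=\varphi(n)^{-1/2}\{\Phi(\theta)-\Phi(\theta_0)\}.$$

Let $\mathbb H_n(\psi)$ be a twice continuously differentiable contrast. The pilot $\tilde\psi_n=(\tilde\alpha_n,\tilde\beta_n)$ is a stationary point of $\mathbb H_n$ with probability tending to one, and $\tilde\theta_n=\Phi^{-1}(\tilde\psi_n)$. We write $H_n$ for the Hessian of $\mathbb H_n$ at $\tilde\psi_n$, with blocks $H_n^{\alpha\alpha}$, $H_n^{\alpha\beta}$, $H_n^{\beta\beta}$. We use the following conditions at $\theta_0$.
\begin{itemize}
\item[$\mathcal B_1$.] $\mathcal I_n=\varphi(n)^{1/2}H_n\varphi(n)^{1/2}\pto\mathcal I={\rm diag}(\Gamma_\alpha,\Gamma_\beta)$, a positive definite matrix.
\item[$\mathcal B_2$.] $Z_n=w_n(\tilde\theta_n)\dto Z=(Z_\alpha,Z_\beta)\sim N(0,\mathcal I^{-1})$.
\item[$\mathcal B_3$.] $H_n^{\alpha\beta}=O_p(T)$.
\end{itemize}
Conditions $\mathcal B_1$ and $\mathcal B_2$ are those of De Gregorio and Iacus (2010), read in the separated coordinates and with the Hessian evaluated at the pilot. Suppose that the drift depends on $\theta$ through $\alpha(\theta)$. Under the usual regularity assumptions the two conditions then hold for the Euler contrast if $n\Delta_n^2\to0$, and for higher order contrasts if $n\Delta_n^l\to0$ for some $l$ (Kessler, 1997; Uchida and Yoshida, 2012). So they are available on both sides of our thresholds.

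Condition $\mathcal B_3$ is needed only in Theorem \ref{th2}. For the Euler contrast, the entries of $H_n^{\alpha\beta}$ are weighted sums of the centred increments $X_{i\Delta_n}-X_{(i-1)\Delta_n}-\Delta_nb$, and $\mathcal B_3$ follows from the uniform law of large numbers for such sums in Kessler (1997).

Let $\tilde J$ be the Jacobian matrix of $\Phi$ at $\tilde\theta_n$. Since the gradient vanishes at the pilot, the Hessian of $\mathbb H_n\circ\Phi$ there is $G_n=\tilde J'H_n\tilde J$. The LASSO-type estimator $\hat\theta_n$ is a global minimizer over $\R^m$ of
\begin{equation}\label{eq:F}
\mathcal F(\theta)=(\theta-\tilde\theta_n)'G_n(\theta-\tilde\theta_n)+\sum_{j=1}^m\lambda_{n,j}\frac{|\theta_j|^r}{|\tilde\theta_{n,j}|^{\delta}},
\end{equation}
where $0<r\le1$, $\delta\ge0$ and $\lambda_{n,j}>0$. As usual, we suppose that almost surely no coordinate of the pilot is zero. For $r=1$ this is the estimator of De Gregorio and Iacus, and $\delta=1$ gives the usual weights. For $r<1$ it is a Bridge estimator.

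Let $J$ be the Jacobian matrix of $\Phi$ at $\theta_0$. Its two blocks of rows are $A=\partial\alpha(\theta_0)$ and $B=\partial\beta(\theta_0)$, and those of $\tilde J$ are $\tilde A$ and $\tilde B$. The space
$$V=\ker B$$
consists of the directions that the volatility does not see. Let $S=\{j:\theta_{0j}\ne0\}$, let $N$ be its complement and let $s_j=\sgn\,\theta_{0j}$. We write $e_j$ for the coordinate vectors and $\R^S$ for the span of $\{e_j:j\in S\}$.

In the coordinates $w_n$, the submodel $\R^S$ is represented in the limit by
$$L=A(V\cap\R^S)\times B\R^S.$$
Let $\Pi={\rm diag}(\Pi_\alpha,\Pi_\beta)$ be the projection onto $L$ that is orthogonal for the inner product $\mathcal I$. We say that an estimator $\hat\theta_n$ has the {\it oracle property at} $\theta_0$ if it lies in $\Theta$ and has support $S$ with probability tending to one, and
\begin{equation}\label{eq:oracle}
w_n(\hat\theta_n)\dto\Pi Z.
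\end{equation}
When $\Phi$ is the identity, this is the property studied by De Gregorio and Iacus. When $V\cap\R^S=\{0\}$, it says that $\sqrt n(\hat\theta_n-\theta_0)_S$ is asymptotically $N(0,(B_S'\Gamma_\beta B_S)^{-1})$, where $B_S$ collects the columns of $B$ indexed by $S$. This covariance is the inverse Fisher information of the true submodel.

\section{Oracle properties and lower bounds}\label{sec2}

We write $a_n\ll b_n$ if $a_n/b_n\to0$. We write $Y_n\asymp_p a_n$ if both $Y_n/a_n$ and $a_n/Y_n$ are $O_p(1)$.

\begin{theorem}[Sampling threshold]\label{th1}
Assume $\mathcal B_1$ and $\mathcal B_2$ at every $\theta_0\in\Theta$, and let the $\lambda_{n,j}$ be deterministic.
\begin{itemize}
\item[(a)] Suppose that $\beta$ is affine or that $n\Delta_n^2\to\infty$. If $\lambda_{n,j}=\lambda_n$ and $n^{r/2}T^{-\delta/2}\ll\lambda_n\ll\sqrt T$, then $\hat\theta_n$ has the oracle property at every $\theta_0$.
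\item[(b)] Suppose that $\beta$ is affine, that $0\in\Theta$ and that $V$ is not spanned by coordinate vectors. If, at every $\theta_0$, $\hat\theta_n$ has support $S$ with probability tending to one and $w_n(\hat\theta_n)=O_p(1)$, then
\begin{equation}\label{eq:threshold}
n^r\ll(n\Delta_n)^{1+\delta}.
\end{equation}
\end{itemize}
Hence, for the models in (b), some deterministic tuning gives the oracle property at every $\theta_0$ if and only if \eqref{eq:threshold} holds. For $r=\delta=1$ the condition is $n\Delta_n^2\to\infty$.
\end{theorem}

Part (b) allows a different tuning sequence for each coordinate. No fixed pair $(r,\delta)$ works for all sampling schemes, because \eqref{eq:threshold} fails for $\Delta_n=n^{-a}$ whenever $1-r/(1+\delta)\le a<1$.

One may hope to do better by choosing the tuning from the data. Take $r=1$ and $\delta>0$, and let $\hat\theta_n(\lambda)$ be the minimizer of \eqref{eq:F} with all $\lambda_{n,j}=\lambda$. Put
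$$\Lambda_n=\{\lambda>0:\sgn\,\hat\theta_n(\lambda)=\sgn\,\theta_0\},\qquad\varepsilon_n=\frac{\sqrt n}{T^{1+\delta/2}}.$$
Let $\omega\in\R^S$ have entries $s_j|\theta_{0j}|^{-\delta}$, $j\in S$, and consider the conditions:
\begin{itemize}
\item[$\mathcal C_1$.] There is $j\in N$ such that $Be_j\notin B\R^S$ and $v_j\ne0$ for some $v\in V$.
\item[$\mathcal C_2$.] There is $v\in V\cap\R^S$ such that $\omega'v\ne0$.
\end{itemize}
Condition $\mathcal C_1$ says that some zero coefficient is estimated slowly in the full model, but would be estimated quickly if it alone were added to the true submodel. Condition $\mathcal C_2$ says that the penalty acts on a slow direction of the true submodel.

\begin{theorem}[The whole path]\label{th2}
Let $\beta$ be affine, $r=1$ and $\delta>0$. Assume $\mathcal B_1$--$\mathcal B_3$, $\mathcal C_1$ and $\mathcal C_2$ at $\theta_0$.
\begin{itemize}
\item[(a)] If $T^{-1/2}\ll\varepsilon_n\ll1$, then $P(\Lambda_n\ne\emptyset)\to1$ and
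$$\inf_{\lambda\in\Lambda_n}|\hat\theta_n(\lambda)-\theta_0|\asymp_p\varepsilon_n.$$
\item[(b)] If $\varepsilon_n\to\infty$, then $P(\Lambda_n=\emptyset)\to1$.
\end{itemize}
\end{theorem}

For $\delta=1$ we have $\varepsilon_n=1/(n\Delta_n^{3/2})$. At a fixed horizon $T$ this quantity increases with $n$, so that more frequent observation makes the method worse. This suggests giving less weight to the information in the volatility.

\begin{theorem}[Rescaled Hessian]\label{th3}
Let $\beta$ be affine and assume $\mathcal B_1$ and $\mathcal B_2$ at $\theta_0$. Take deterministic sequences with $1\ll\ell_n\ll\lambda_n\ll\sqrt T$. In \eqref{eq:F} put $r=\delta=1$ and $\lambda_{n,j}=\lambda_n$, and replace $G_n$ by
$$G_n^*=\tilde A'H_n^{\alpha\alpha}\tilde A+\ell_n\sqrt{\Delta_n}\,B'H_n^{\beta\beta}B.$$
Then the minimizer has the oracle property at $\theta_0$.
\end{theorem}

Theorem \ref{th3} needs no further condition on $\Delta_n$, and the rescaling causes no loss in the limit \eqref{eq:oracle}.

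We turn to nonlinear $\beta$. A {\it shrinkage estimator} is any measurable minimizer of
$$(\theta-\tilde\theta_n)'G_n(\theta-\tilde\theta_n)+\mathcal P_n(\theta),$$
where $\mathcal P_n:\R^m\to[0,\infty]$ is finite at $0$ and does not increase when a coordinate is moved towards zero. The penalty may depend in any way on the data, and even on $\theta_0$. The LASSO, Bridge, Elastic-Net, SCAD and $\ell_0$ penalties are included, with arbitrary weights and tuning. For $j\in S$ define the quadratic form
$$\kappa_j(v)=\tfrac12s_j(Be_j)'\Gamma_\beta\,\partial^2\beta(\theta_0)[v,v].$$
\begin{itemize}
\item[$\mathcal C_3$.] $V\cap\R^S=\{0\}$, and $\kappa_j(v)<0$ for some $j\in S$ and some $v\in V$.
\end{itemize}
The first part says that the volatility identifies the true submodel to first order. The second says that the curvature can push an estimate in the same direction as the penalty. If $\kappa_j$ does not vanish identically on $V$, the second part holds either as it stands or after the origin of $\theta_j$ is moved to the other side of $\theta_{0j}$.

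Let $\zeta=J^{-1}(Z_\alpha,0)$. This is a centred Gaussian vector with support $V$, independent of $Z_\beta$.

\begin{theorem}[All penalties]\label{th4}
Assume $\mathcal B_1$, $\mathcal B_2$ and $\mathcal C_3$ at $\theta_0$, and let $j$ be as in $\mathcal C_3$.
\begin{itemize}
\item[(a)] If $n\Delta_n^2\to0$, every shrinkage estimator satisfies, for all $x>0$,
$$\liminf_{n\to\infty}P\big(n\Delta_n|\hat\theta_n-\theta_0|>x\big)\ge P\big(\kappa_j(\zeta)<-x|B'\Gamma_\beta Be_j|\big)>0.$$
Some shrinkage estimator, not depending on $\theta_0$, has error $O_p(1/(n\Delta_n))$.
\item[(b)] A shrinkage estimator with the oracle property at $\theta_0$ exists if and only if $n\Delta_n^2\to\infty$.
\end{itemize}
\end{theorem}

The last result drops the form of the objective and the sign condition, and allows Taylor expansions of any order $k\ge2$. Take $p=q=1$ and fix a model in separated coordinates, with true value $(0,\beta_0)$. For $c\in\R^{k+1}$ let
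$$P_c(x)=\sum_{i=0}^kc_ix^i,\qquad\Phi_c(\theta)=(\theta_1,\ \theta_2+P_c(\theta_1)).$$
In the parametrization $\Phi_c$ the true value is $(0,\beta_0-c_0)$. Once $\theta_1=0$ has been selected, $\tilde\beta_n-c_0$ estimates $\theta_2$ at rate $\sqrt n$.

A {\it rule of order $k$} is an estimator $\mathcal T_n^c$ of $\theta_2$ obtained by applying a measurable function, the same for all $c$, to the data, the pilot $\Phi_c^{-1}(\tilde\psi_n)$, and the derivatives of $\mathbb H_n\circ\Phi_c$ up to order $k$ at that pilot. Any algorithm whose input is the pilot and the Hessian is a rule of order two, whatever weighting, tuning or iteration it performs.

\begin{theorem}[All rules of finite order]\label{th5}
Assume that $\mathbb H_n$ is $C^k$ and that $\mathcal B_2$ holds. For every rule of order $k$, every positive sequence $a_n\ll(n\Delta_n)^{-k/2}$ and every ball $Q\subset\R^{k+1}$,
$$\int_QP\big(|\mathcal T_n^c-(\beta_0-c_0)|\le a_n\big)\de c\to0.$$
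In particular, if $n^{k-1}\Delta_n^k\to0$, the rule fails to be $\sqrt n$-consistent for Lebesgue almost every $c$. For $k=2$ this condition is $n\Delta_n^2\to0$.
\end{theorem}

\section{Two examples}\label{sec3}

In separated coordinates, and with the parameters kept in a small compact set, both examples are smooth, uniformly elliptic and ergodic, with moments of all orders. They are therefore covered by the quasi-likelihood theory quoted in Section \ref{sec1}.

\subsection{A birth and death model}
Let $f_1,f_2$ be linearly independent smooth functions, bounded together with their derivatives. For $\theta$ near $0\in\R^4$ consider
\begin{align*}
\de X_t={}&\{-X_t+(\theta_1-\theta_2)f_1(X_t)+(\theta_3-\theta_4)f_2(X_t)\}\de t\\
&+\{1+(\theta_1+\theta_2)f_1(X_t)+(\theta_3+\theta_4)f_2(X_t)\}^{1/2}\de W_t.
\end{align*}
The parameters enter as in a chemical Langevin equation (Gillespie, 2000): $\theta_1,\theta_3$ perturb the birth rate and $\theta_2,\theta_4$ the death rate. Here $V$ is spanned by $e_1-e_2$ and $e_3-e_4$, so Theorem \ref{th1}(b) applies.

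If $\theta_0=(x,y,0,0)$ with $x\ne y$ both positive, then $\mathcal C_1$ holds with $j=3$ and $\mathcal C_2$ with $v=e_1-e_2$. The first row of Table \ref{tab1} gives the three resulting regimes. Theorem \ref{th3}, with $\ell_n=T^{1/6}$ and $\lambda_n=T^{1/3}$, gives the oracle property in all three.

\subsection{The Ornstein--Uhlenbeck process}
Write the process in the Pearson form (Forman and S{\o}rensen, 2008),
$$\de X_t=-(1+\theta_1)X_t\de t+\sqrt{2(1+\theta_1)\theta_2}\,\de W_t.$$
Here $\theta_2$ is the stationary variance and $\theta_1$ is the excess of the mean reversion over a reference value. Take $\alpha=\theta_1$, $\beta=(1+\theta_1)\theta_2$ and $\theta_0=(0,\vartheta)$ with $\vartheta>0$. Then
$$\Gamma_\alpha=\tfrac12,\qquad B=(\vartheta,1),\qquad\zeta=Z_\alpha(1,-\vartheta)',\qquad\kappa_2(\zeta)=-\Gamma_\beta\vartheta Z_\alpha^2.$$
Thus $\mathcal C_3$ holds and $\kappa_2(\zeta)<0$ almost surely.

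Let $n\Delta_n^2\to0$. Letting $x\downarrow0$ in Theorem \ref{th4}(a), we see that $\sqrt n|\hat\theta_n-\theta_0|\to\infty$ in probability for every shrinkage estimator. Even the minimizer $\check\theta_n$ of the quadratic form under the correct constraint $\theta_1=0$, with no penalty, satisfies
$$n\Delta_n(\check\theta_{n,2}-\vartheta)\dto-2\vartheta\chi_1^2,$$
by \eqref{eq:score} below. In contrast, $\tilde\beta_n$ estimates $\vartheta$ at rate $\sqrt n$.

\section{Proofs}\label{sec4}

We work on events of probability tending to one on which $\tilde\psi_n$ is stationary and, where $\mathcal B_1$ is assumed, $\mathcal I_n$ is positive definite. Put
$$z=\tilde\theta_n-\theta_0,\qquad\zeta_n=\sqrt Tz,\qquad D_n=\varphi(n)^{-1/2}\tilde J,\qquad\|x\|_n^2=x'G_nx,$$
so that $G_n=D_n'\mathcal I_nD_n$. By $\mathcal B_2$ and the delta method, $\zeta_n=J^{-1}(Z_{n,\alpha},0)+o_p(1)$. Hence $(\zeta_n,Z_n)\dto(\zeta,Z)$ and $\tilde J=J+O_p(T^{-1/2})$. It follows that
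\begin{equation}\label{eq:basic}
n^{-1/2}D_n'\pto(0,B'),\qquad n^{-1}G_n\pto B'\Gamma_\beta B,
\end{equation}
and, uniformly in $x\in\R^m$,
\begin{equation}\label{eq:norms}
|x|\le O_p(T^{-1/2})\|x\|_n,\qquad\|x\|_n\le O_p(\sqrt n)|x|.
\end{equation}

Let the columns of $E_1$ be a basis of $V\cap\R^S$, and let those of $E_2$ complete them to a basis of $\R^S$. Either matrix may be empty. Define
$$E_n=(T^{-1/2}E_1,\ n^{-1/2}E_2),\qquad C_n=E_n(E_n'G_nE_n)^{-1}E_n',$$
and $M={\rm diag}(AE_1,BE_2)$. The matrix $C_n$ is the inverse of the $S\times S$ block of $G_n$, padded with zeros. The matrix $M$ has range $L$. It has full column rank, because $A$ is injective on $V$ and $B$ is injective on the range of $E_2$. The minimizer of $\|\theta-\tilde\theta_n\|_n$ over $\R^S$ is
$$\check\theta_n=\theta_0+C_nG_nz.$$

\begin{lemma}\label{lem}
Assume $\mathcal B_1$ and $\mathcal B_2$, and suppose that $\beta$ is affine or that $\rho_n\to0$. Then:
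\begin{itemize}
\item[(i)] if $u=O_p(T^{-1/2})$, then $w_n(\theta_0+u)=D_nu+o_p(1)$, and in particular $D_nz=Z_n+o_p(1)$ and $\|z\|_n=O_p(1)$;
\item[(ii)] $D_nE_n\pto M$ and $D_n(\check\theta_n-\theta_0)=\Pi Z_n+o_p(1)$;
\item[(iii)] $TC_n\pto C=E_1(E_1'A'\Gamma_\alpha AE_1)^{-1}E_1'$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\Phi(\theta_0+u)-\Phi(\theta_0)-\tilde Ju=O_p(1/T)$. After multiplication by $\varphi(n)^{-1/2}$, the first block is $O_p(T^{-1/2})$. The second is $O_p(\rho_n)$, and it is zero if $\beta$ is affine. This proves (i). Next,
$$M_n=D_nE_n=\begin{pmatrix}\tilde AE_1&\sqrt{\Delta_n}\,\tilde AE_2\\ \Delta_n^{-1/2}(\tilde B-B)E_1&\tilde BE_2\end{pmatrix}.$$
The lower left block is again $O_p(\rho_n)$, and zero if $\beta$ is affine, so $M_n\pto M$. The rest of (ii) follows from
$$D_nC_nG_nz=M_n(M_n'\mathcal I_nM_n)^{-1}M_n'\mathcal I_nD_nz.$$
Finally, $\sqrt TE_n\to(E_1,0)$ and $E_n'G_nE_n\pto M'\mathcal IM$, which is block diagonal. This gives (iii).
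\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
(a) Let $u=\hat\theta_n-\theta_0$. Since $x^r\ge x$ on $[0,1]$, for $j\in S$ we have $|\theta_{0j}|^r-|\hat\theta_{n,j}|^r\le|\theta_{0j}|^{r-1}|u_j|$. From $\mathcal F(\hat\theta_n)\le\mathcal F(\theta_0)$, \eqref{eq:norms} and $\lambda_n\ll\sqrt T$ we get
$$\|u-z\|_n^2\le\|z\|_n^2+O_p(\lambda_n)|u|\le O_p(1)+o_p(1)\|u\|_n.$$
Thus $\|u\|_n=O_p(1)$ and $u=O_p(T^{-1/2})$. In particular, the coordinates in $S$ are nonzero with probability tending to one.

Write $u=u^0+d$, where $u^0\in\R^S$ and $d$ is $G_n$-orthogonal to $\R^S$. Both terms have $\|\cdot\|_n$-norm $O_p(1)$, and so Euclidean norm $o_p(1)$. Since $\|d\|_n$ is the distance from $u$ to $\R^S$, \eqref{eq:norms} gives $\|d\|_n\le O_p(\sqrt n)|\hat\theta_{n,N}|$. Near $\theta_0$, the part of the penalty indexed by $S$ has Lipschitz constant $O_p(\lambda_n)$. Therefore $\mathcal F(\hat\theta_n)\le\mathcal F(\theta_0+u^0)$ yields
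\begin{align*}
\lambda_n\sum_{j\in N}\frac{|\hat\theta_{n,j}|^r}{|\tilde\theta_{n,j}|^\delta}
&\le2\|d\|_n\|z\|_n+O_p(\lambda_n)|d|\le O_p(1)\|d\|_n\\
&\le O_p(1)\|d\|_n^r\le O_p(n^{r/2})|\hat\theta_{n,N}|^r.
\end{align*}
The left side is at least $\lambda_n|z|^{-\delta}|\hat\theta_{n,N}|^r$. On the event $\hat\theta_{n,N}\ne0$ we obtain $\lambda_n\le O_p(n^{r/2}T^{-\delta/2})$, so this event has probability tending to zero.

On its complement, the first order conditions on $S$ give $\hat\theta_n=\check\theta_n-C_n\pi_n$ with $\pi_n=O_p(\lambda_n)$. By Lemma \ref{lem}(iii),
$$\|C_n\pi_n\|_n^2=\pi_n'C_n\pi_n=O_p(\lambda_n^2/T)=o_p(1).$$
Parts (i) and (ii) of the lemma now give $w_n(\hat\theta_n)=\Pi Z_n+o_p(1)$.

(b) If every $e_j$ were either in $V$ or orthogonal to $V$, then $V$ would be spanned by coordinate vectors. So there are $j$ and $v\in V$ with $Be_j\ne0$ and $v_j\ne0$. We bound $\lambda_{n,j}$ from below at one parameter value and from above at another.

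First let $\theta_0=0$, and put $g=(G_nz)_j$ and $\gamma=(G_n)_{jj}$. If $\hat\theta_n=0$, then $\mathcal F(0)\le\mathcal F(\gamma^{-1}ge_j)$. This means $\lambda_{n,j}\ge|z_j|^\delta|g|^{2-r}\gamma^{r-1}$, that is,
$$\lambda_{n,j}T^{\delta/2}n^{-r/2}\ge|\zeta_{n,j}|^\delta\,|n^{-1/2}g|^{2-r}(\gamma/n)^{r-1}.$$
By \eqref{eq:basic} and Lemma \ref{lem}(i), the right side converges in law to a positive multiple of $|\zeta_j|^\delta|(Be_j)'\Gamma_\beta Z_\beta|^{2-r}$. The two Gaussian variables are independent and nondegenerate, so the limit has unbounded support. Since $P(\hat\theta_n=0)\to1$, we conclude that
\begin{equation}\label{eq:low}
\lambda_{n,j}\gg n^{r/2}T^{-\delta/2}.
\end{equation}

Next choose $\theta_0\in\Theta$ with no zero coordinate and with $s_kv_k\ge0$ for all $k$. This is possible because $\Theta$ is a neighbourhood of $0$. The assumption $w_n(\hat\theta_n)=O_p(1)$ gives $\hat\theta_n-\theta_0=O_p(T^{-1/2})$, and then $\|\tilde\theta_n-\hat\theta_n\|_n=O_p(1)$ by Lemma \ref{lem}(i). Also $\|v\|_n=O_p(\sqrt T)$, because $Bv=0$. With probability tending to one, $\hat\theta_n$ has the signs of $\theta_0$, and the derivative of $\mathcal F$ at $\hat\theta_n$ in the direction $v$ vanishes:
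$$r\sum_{k=1}^m\lambda_{n,k}|v_k|\frac{|\hat\theta_{n,k}|^{r-1}}{|\tilde\theta_{n,k}|^{\delta}}=2v'G_n(\tilde\theta_n-\hat\theta_n)=O_p(\sqrt T).$$
All terms on the left are nonnegative and the fractions have positive limits. Hence $\lambda_{n,j}=O(\sqrt T)$, which together with \eqref{eq:low} gives \eqref{eq:threshold}. Conversely, under \eqref{eq:threshold} a sequence $\lambda_n$ as in (a) exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We use the Karush--Kuhn--Tucker conditions for a given sign pattern, as in Zhao and Yu (2006). Let $\omega_n\in\R^S$ have entries $s_j|\tilde\theta_{n,j}|^{-\delta}$, so that $\omega_n\pto\omega$. Put
$$\theta^\lambda=\check\theta_n-\tfrac\lambda2C_n\omega_n,\qquad R=G_n(\tilde\theta_n-\check\theta_n).$$
Then $\lambda\in\Lambda_n$ if and only if $\theta^\lambda$ has the signs of $\theta_0$ and
\begin{equation}\label{eq:kkt}
|z_j|^\delta\,|2R_j+\lambda(G_nC_n\omega_n)_j|\le\lambda\qquad\text{for all }j\in N.
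\end{equation}
In that case $\hat\theta_n(\lambda)=\theta^\lambda$.

We first show that $G_nC_n=O_p(1)$. Since $BE_1=0$, conditions $\mathcal B_1$ and $\mathcal B_3$ give $G_nE_1=O_p(T)$, while $G_nE_2=O_p(n)$. So the off-diagonal blocks of $E_n'G_nE_n$ are $O_p(\sqrt{\Delta_n})$. The same holds for its inverse, since the limit $M'\mathcal IM$ is positive definite. Consequently
$$G_nC_n=\big(O_p(\sqrt T),\,O_p(\sqrt n)\big)\begin{pmatrix}O_p(1)&O_p(\sqrt{\Delta_n})\\O_p(\sqrt{\Delta_n})&O_p(1)\end{pmatrix}\begin{pmatrix}O(T^{-1/2})\\O(n^{-1/2})\end{pmatrix}=O_p(1).$$
As $\delta>0$, with probability tending to one we have $|z_j|^\delta|(G_nC_n\omega_n)_j|\le1/2$ for all $j\in N$. Let $\lambda_n^*=2\max_{j\in N}|z_j|^\delta|R_j|$. On that event, \eqref{eq:kkt} holds for every $\lambda\ge2\lambda_n^*$ and fails for every $\lambda<2\lambda_n^*/3$.

By \eqref{eq:basic} and Lemma \ref{lem}, jointly with $\zeta_n$,
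$$n^{-1/2}R\dto\eta=B'\Gamma_\beta({\bf I}_q-\Pi_\beta)Z_\beta.$$
The variance of $\eta_j$ is the squared $\Gamma_\beta$-distance from $Be_j$ to $B\R^S$. Therefore
$$\lambda_n^*/(T\varepsilon_n)\dto2\max_{j\in N}|\zeta_j|^\delta|\eta_j|,$$
and the limit is almost surely positive by $\mathcal C_1$. Thus $\lambda_n^*/T\asymp_p\varepsilon_n$. Moreover, Lemma \ref{lem} gives
\begin{equation}\label{eq:bias}
\theta^\lambda-\theta_0=O_p(T^{-1/2})-\frac{\lambda}{2T}\{C\omega+o_p(1)\},
\end{equation}
with remainders that do not depend on $\lambda$. By $\mathcal C_2$, $\omega'C\omega>0$.

In case (a), every $\lambda\in\Lambda_n$ is at least $2\lambda_n^*/3$, so \eqref{eq:bias} gives the lower bound. For $\lambda=2\lambda_n^*$ it gives $\theta^\lambda-\theta_0=O_p(\varepsilon_n)=o_p(1)$. This value therefore belongs to $\Lambda_n$ with probability tending to one, and it yields the upper bound.

In case (b), every $\lambda\in\Lambda_n$ satisfies $\omega'\theta^\lambda>0$, since the signs are correct. By \eqref{eq:bias} this forces $\lambda/T\le O_p(1)$. With probability tending to one this is incompatible with $\lambda\ge2\lambda_n^*/3$.
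\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Take $\omega_n$ as above, with $\delta=1$. The matrix $G_n^*$ is positive definite, so there is a unique $u=E_n\xi\in\R^S$ for which $G_n^*(z-u)$ agrees with $\lambda_n\omega_n/2$ on $S$. Write $y=(y_\alpha,y_\beta)=D_n(z-u)=D_nz-M_n\xi$. Then
\begin{equation}\label{eq:temper}
G_n^*(z-u)=\sqrt T\,\{\tilde A'\mathcal I_n^{\alpha\alpha}y_\alpha+\ell_nB'\mathcal I_n^{\beta\beta}y_\beta\}.
\end{equation}
Multiply \eqref{eq:temper} by $T^{-1/2}E_1'$ and by $T^{-1/2}\ell_n^{-1}E_2'$. Since $\lambda_n\ll\sqrt T$, we obtain
$$\begin{pmatrix}(\tilde AE_1)'\mathcal I_n^{\alpha\alpha}&0\\ \ell_n^{-1}(\tilde AE_2)'\mathcal I_n^{\alpha\alpha}&(BE_2)'\mathcal I_n^{\beta\beta}\end{pmatrix}(D_nz-M_n\xi)=o_p(1).$$
The first matrix tends in probability to $M'\mathcal I$. By Lemma \ref{lem},
$$\xi=(M'\mathcal IM)^{-1}M'\mathcal IZ_n+o_p(1).$$
Hence $u=O_p(T^{-1/2})$, $y=O_p(1)$ and $w_n(\theta_0+u)=\Pi Z_n+o_p(1)$. For $j\in N$, \eqref{eq:temper} gives
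$$2|z_j|\,|(G_n^*(z-u))_j|=O_p(\ell_n)=o_p(\lambda_n).$$
With probability tending to one, $\theta_0+u$ thus has the signs of $\theta_0$ and satisfies all the Karush--Kuhn--Tucker conditions. By strict convexity it is the minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Expanding $\Phi(\theta_0)$ around $\tilde\theta_n$, we find
$$\tilde Jz=\Phi(\tilde\theta_n)-\Phi(\theta_0)+\tfrac12\partial^2\Phi(\theta_0)[z,z]+o_p(1/T).$$
Together with \eqref{eq:basic} and $\mathcal B_1$, this gives
\begin{equation}\label{eq:score}
n^{-1/2}G_nz=B'\Gamma_\beta\big\{Z_{n,\beta}+\tfrac12\rho_n\partial^2\beta(\theta_0)[\zeta_n,\zeta_n]\big\}+o_p(1+\rho_n).
\end{equation}

Let $\hat\theta_n=\theta_0+u$ be a shrinkage estimator and suppose that $\sgn\,\hat\theta_{n,j}=s_j$. A small move in the direction $-s_je_j$ does not increase the penalty, so it cannot decrease the quadratic form. Hence $s_j(G_nu)_j\le s_j(G_nz)_j$. Put $h=s_jB'\Gamma_\beta Be_j$ and $U_n=s_j(Be_j)'\Gamma_\beta Z_{n,\beta}$. By \eqref{eq:basic} and \eqref{eq:score}, on the event $\sgn\,\hat\theta_{n,j}=s_j$,
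\begin{equation}\label{eq:key}
\{h+o_p(1)\}'\sqrt n\,u\le U_n+\rho_n\kappa_j(\zeta_n)+o_p(1+\rho_n).
\end{equation}

(a) Here $\rho_n\to\infty$. For large $n$ the event $T|u|\le x$ implies $\sgn\,\hat\theta_{n,j}=s_j$. Dividing \eqref{eq:key} by $\rho_n$, we see that it also implies $\kappa_j(\zeta_n)+o_p(1)\ge-x|h|$. The portmanteau theorem gives the stated inequality. Its right side is positive, because $\kappa_j$ is a quadratic form that takes a negative value on the support $V$ of $\zeta$.

For the upper bound, $V\cap\R^S=\{0\}$ makes $B_S'\Gamma_\beta B_S$ invertible, so $C_n=O_p(1/n)$. By \eqref{eq:score}, $\check\theta_n-\theta_0=O_p(n^{-1/2}+T^{-1})$. Let $\mathcal P_n(\theta)=0$ if $\theta_k=0$ for every $k$ with $|\tilde\theta_{n,k}|\le T^{-1/4}$, and $\mathcal P_n(\theta)=\infty$ otherwise. The resulting estimator equals $\check\theta_n$ with probability tending to one.

(b) If $n\Delta_n^2\to\infty$, use Theorem \ref{th1}(a) with $r=\delta=1$; its proof uses $\mathcal B_1$ and $\mathcal B_2$ only at $\theta_0$. Otherwise pass to a subsequence along which $\rho_n\to\rho\in(0,\infty]$, and suppose that the oracle property holds. Since $B$ is injective on $\R^S$, we then have $u=O_p(n^{-1/2})$ and $\sqrt nBu\dto\Pi_\beta Z_\beta$. If $\rho=\infty$, then $Tu=o_p(1)$, which contradicts (a).

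Let $\rho<\infty$ and put $U=s_j(Be_j)'\Gamma_\beta Z_\beta$. This is a nondegenerate centred Gaussian variable, independent of $\zeta$. Because $\Pi_\beta Be_j=Be_j$, the left side of \eqref{eq:key} converges in law to $U$. The right side converges in law to $U+\rho\kappa_j(\zeta)$. Both limit laws are continuous, so for every $x$
$$P(U\le-x)\ge P(U+\rho\kappa_j(\zeta)\le-x)\ge P(\rho\kappa_j(\zeta)\le-1)\,P(U\le1-x).$$
The first factor on the right is positive, while $P(U\le1-x)/P(U\le-x)\to\infty$ as $x\to\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
The law of the data, the contrast $\mathbb H_n$ and the point $\tilde\psi_n$ do not depend on $c$. Fix data for which $\tilde\psi_n$ is stationary and $\tilde\alpha_n\ne0$. Let $g\in\R^{k+1}$ be the coefficient vector of $(x-\tilde\alpha_n)^k$, so that $|g|\le(1+|\tilde\alpha_n|)^k$. For $t\in\R$,
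$$\Phi_{c+tg}(\theta)=\Phi_c(\theta)+\big(0,\ t(\theta_1-\tilde\alpha_n)^k\big).$$
The two parametrizations have the same pilot $\tilde\theta_n$. Since the gradient of $\mathbb H_n$ vanishes at $\tilde\psi_n$,
$$\mathbb H_n(\Phi_{c+tg}(\theta))-\mathbb H_n(\Phi_c(\theta))=O(|\theta-\tilde\theta_n|^{k+1}).$$
So the derivatives up to order $k$ agree at the pilot, and $\mathcal T_n^{c+tg}$ does not depend on $t$.

The target, on the other hand, equals $\beta_0-c_0-t(-\tilde\alpha_n)^k$. Every line parallel to $g$ therefore meets the set $\{c:|\mathcal T_n^c-(\beta_0-c_0)|\le a_n\}$ in a segment of length $2a_n|g|/|\tilde\alpha_n|^k$. The part of this set inside $Q$ has measure at most
$$K_Q\min\{1,\ a_n(1+|\tilde\alpha_n|^{-1})^k\},$$
where $K_Q$ depends only on $Q$. By $\mathcal B_2$, $|\tilde\alpha_n|^{-1}=O_p(\sqrt T)$, so this bounded variable tends to zero in probability. Taking expectations and using Fubini's theorem proves the first claim.

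If $n^{k-1}\Delta_n^k\to0$, choose $a_n$ with $n^{-1/2}\ll a_n\ll T^{-k/2}$. The integrand tends to one at every $c$ where the rule is $\sqrt n$-consistent. By Fatou's lemma these $c$ form a null set.
\end{proof}

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{4.4cm}ccc}
&$0<a<\frac12$&$\frac12<a<\frac23$&$\frac23<a<1$\\[2pt]
\hline
Affine $\beta$ with $\mathcal B_3$, $\mathcal C_1$, $\mathcal C_2$: best point of the path with correct signs ($r=\delta=1$)&oracle&$n^{-(1-3a/2)}$&no such point\\
\hline
Condition $\mathcal C_3$: best shrinkage estimator&oracle&$n^{-(1-a)}$&$n^{-(1-a)}$\\
\hline
\end{tabular}
\caption{Order of the estimation error for $\Delta_n=n^{-a}$, under $\mathcal B_1$ and $\mathcal B_2$. The oracle error is $n^{-(1-a)/2}$ in the first row and $n^{-1/2}$ in the second.}
\label{tab1}
\end{table}

\end{document}
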